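# The exact error floor for learning Markov chains through almost memoryless noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov chain with variable memory length can be learned to any accuracy after its output has passed through a known, invertible, memoryless channel. Angluin and Csűrös, who proved this, asked whether it extends to more complicated noise. We consider additive noise generated by a known stationary Markov chain of finite order, independent of the source. Let the alphabet have $m$ letters, let $0<\nu<1-1/m$, and let the error probability lie in $[\nu-\eta,\nu]$ in every state of the noise. We show that for every $\eta>0$, the best accuracy that can be guaranteed over all such noises is exactly $\log\frac1{1-\nu}$ bits per symbol. A learner that ignores the noise approaches this value. The lower bound holds for unlimited data: we construct one noise that turns a large family of different sources into exactly uniform, independent symbols.

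For the binary alphabet we also find how small a deviation from the memoryless channel guarantees learning to any accuracy when the noise has order $k$. The threshold is $(1-2\nu)^{k+o(k)}$. If the noise is a suffix automaton with polynomially many states, the threshold is $\big(\frac{1-2\nu}{1-\nu}\big)^k$ up to a polynomial factor.

## 1 Introduction

Models of text, speech and DNA are often trained on data that contain errors. When the error mechanism is known, one hopes to undo it and learn the clean source. The usual assumption is that errors are independent. In practice this holds at best approximately, so it matters whether the guarantees survive a small amount of dependence.

Ron, Singer and Tishby [9] gave a learning algorithm for Markov chains with variable memory length, also called probabilistic finite suffix automata (PFSA). Angluin and Csűrös [2] adapted it to a known memoryless channel by inverting the noise matrix. For a symmetric channel and a target of memory length $\ell$, their sample size contains a factor $(1+\theta)^{2(\ell+2)}$, where $1+\theta=(1-\nu)/(1-2\nu)$ for binary noise of rate $\nu$. Their last open question asks about more complicated noise models.

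Here we let the noise itself be generated by a PFSA. The learner knows this machine exactly, and its next symbol probabilities are arbitrarily close to those of the symmetric channel. We prove that in the worst case this knowledge is of no use. The attainable error jumps from zero to $\log\frac1{1-\nu}$ bits per symbol, which is the guarantee one gets by treating the noisy strings as clean. At the rate $\nu=0.2$ used in the experiments of [2], this is about $0.32$ bits. For binary noise of a given order we also locate the point where learning can first fail. When the noise has few states, that point is governed by the same constant $1+\theta$.

For independent bit flips, later work on population recovery [3, 8] reduced the cost of estimating one string probability from exponential to stretched exponential in its length. Known additive noise with memory was studied for denoising by Zhang and Weissman [13] and by Giurcăneanu and Yu [6]. Their methods invert a block noise matrix. Our results say how close to memoryless a noise must be to guarantee that this matrix is invertible, and how much can be lost otherwise.

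The work closest to our lower bound is on the smoothing of codes. Yu and Tan [12], and then Pathegama and Barg [7], studied the least rate of a code whose output through a binary symmetric channel tends to uniform in Rényi divergence of order infinity. That rate is $1-\log\frac1{1-\nu}$, and this is where our constant comes from. Hiding a message in the choice of a coset goes back to Wyner [11]. In these results the output is only approximately uniform, and enough data still identify the input. We need exact uniformity on infinite strings. It must be produced by a stationary noise of finite order that does not know where the code blocks begin. Constructing such a noise is the main part of the paper.

Section 2 describes the model. Section 3 analyzes the learner that ignores the noise, and Section 4 proves the matching lower bound. Section 5 gives the thresholds for the binary alphabet. Two technical lemmas are proved in the Appendix.

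## 2 Suffix automata as sources and as noise

### 2.1 Targets and hypotheses

We use the framework of [2, 9]. The alphabet $\Sigma$ has $m\ge2$ symbols. A *probabilistic finite automaton* (PFA) in state $s$ emits the symbol $z$ with probability $\gamma(s,z)$ and moves to a state determined by $s$ and $z$. It is a *PFSA of memory length* $\ell$ if its states are labeled by a suffix-free set of strings of length at most $\ell$, and the new label is always a suffix of $sz$. All our PFSA start in a stationary distribution. Every stationary Markov chain of order $\ell$ is a PFSA with state set $\Sigma^\ell$.

Write $\mu_M(x)$ for the probability that the output of $M$ begins with $x$, and put
$$D_L[M\|H]=\sum_{x\in\Sigma^L}\mu_M(x)\log\frac{\mu_M(x)}{\mu_H(x)}.$$
Logarithms have base 2.

**Definition 2.1** *A hypothesis $H$ is $\epsilon$-good for $M$ if $D_L[M\|H]<\epsilon L$ for all $L>0$.*

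In the lower bounds, $H$ may be any distribution on infinite strings.

### 2.2 Noise model

Identify $\Sigma$ with a product $\prod_iF_i$ of finite fields, which is possible for every $m$. The target generates $X$, an independent PFSA called the *noise machine* generates $Z$, and the learner sees independent copies of $X+Z$.

Fix $0<\nu<1-1/m$. The symmetric channel of rate $\nu$ is the case where the $Z_t$ are independent with law
$$w(0)=1-\nu,\qquad w(z)=\frac{\nu}{m-1}\quad(z\ne0).$$
Expectation under this product law is written $\mathbb E_w$.

**Definition 2.2** *A noise machine has deviation at most $\eta$ if $|\gamma(s,z)/w(z)-1|\le\eta$ for all states $s$ and symbols $z$.*

Let $\chi$ be a product of nontrivial additive characters of the fields $F_i$. For a finitely supported sequence $\xi$ over $\Sigma$, let $|\xi|$ be its number of nonzero entries, and define
$$\chi_\xi(z)=\chi\Big(\sum_t\xi_tz_t\Big),\qquad g(\xi)=\mathbb E\,\chi_\xi(Z).$$
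Then
$$\mathbb E\,\chi_\xi(X+Z)=g(\xi)\,\mathbb E\,\chi_\xi(X).\tag{1}$$
For the symmetric channel, $g(\xi)=\rho^{|\xi|}$ with $\rho=1-\frac m{m-1}\nu\in(0,1)$. Our examples perturb the channel so that chosen coefficients $g(\xi)$ become zero.

### 2.3 Noise machines from local corrections

Let $1\le q\le k/2$. *Window $t$* is the interval $[t+1,t+k]$. Its first $q-1$ and last $q-1$ positions are its *margins*, and the rest is its *interior*. For $h:\Sigma^k\to\mathbb R$, write $h_t(z)=h(z_{t+1},\dots,z_{t+k})$.

**Lemma 2.1** *Suppose that $|h|\le\alpha\le1/20$ and that*

1. *$h_th_{t'}\equiv0$ whenever $0<|t-t'|\le k-q$;*
2. *$\mathbb E_w[h\mid\text{the symbols in the margins}]=0$.*

*Then there is a noise machine of memory length $k-1$ and deviation at most $6\alpha$ such that*
$$g(\xi)=\mathbb E_w\Big[\chi_\xi\prod_{t\in W}(1+h_t)\Big]\tag{2}$$
*for every finite set $W$ containing all windows that meet the support of $\xi$.*

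The proof is in the Appendix. We will expand (2) as a sum over subsets $S\subseteq W$. By property 1, a subset contributes only if the interior of each of its windows is disjoint from all its other windows.

**Notation — summary**

- $n,\ell$: number of states and memory length of the target
- $\nu,w,\rho$: rate, error law and nontrivial eigenvalue of the symmetric channel
- $\eta$: deviation of the noise machine
- $g(\xi)$: Fourier coefficient of the noise

## 3 Learning when the noise is ignored

**Theorem 3.1** *Suppose that the noise machine emits $0$ with probability at least $1-\nu$ in every state, and that the target has at most $n\ge2$ states. Let $0<\tau<1$ and $L=\lceil(\log n)/\tau\rceil$. From*
$$N\ge\frac{m^{2L}}{2\tau^2}\ln\frac{2m^L}{\delta}$$
*noisy strings of length $L$, and without knowing the noise machine, one can compute a PFA that is $\big(\log\frac1{1-\nu}+3\tau\big)$-good with probability at least $1-\delta$.*

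PROOF. Let $\mu^*$ be the law of the noisy strings and $\hat\mu^*$ the empirical law on $\Sigma^L$. The hypothesis $H$ emits independent blocks of length $L$ with law
$$Q(x)=\frac{\hat\mu^*(x)+\tau m^{-L}}{1+\tau}.$$
By Hoeffding's inequality, $Q\ge\mu^*/(1+\tau)$ on all of $\Sigma^L$ with probability at least $1-\delta$. This inequality passes to prefixes. The first $j$ noise symbols are all zero with probability at least $(1-\nu)^j$. Hence every $x$ of length $j\le L$ satisfies
$$\mu_H(x)\ge\frac{(1-\nu)^j}{1+\tau}\,\mu_M(x).$$

Cut a string of length $t$ into $r=\lceil t/L\rceil$ blocks. Then $D_t[M\|H]$ is the sum of the divergences of the blocks and of the mutual informations between each block and its predecessors. Each mutual information is at most $\log n$, because the state separates the past from the future. Therefore
$$D_t[M\|H]\le t\log\frac1{1-\nu}+r\log(1+\tau)+(r-1)\log n<t\Big(\log\frac1{1-\nu}+3\tau\Big).\qquad∎$$

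REMARK. For fixed $m$ and $\tau$, the sample size and the running time are polynomial in $n$. □

## 4 Learning when the noise is known

### 4.1 The lower bound

Fix $0<R<\log\frac1{1-\nu}$. Choose a periodic set $A\subset\mathbb Z$, of period $K$ and density $a$, such that
$$R<a\log m<\log\frac1{1-\nu},\tag{3}$$
and such that any two translates $A',A''$ of $A$ satisfy
$$A'\cap A''\ne\emptyset,\qquad A'\cup A''\ne\mathbb Z.\tag{4}$$
To obtain $A$, include each residue modulo $K$ independently, with a fixed probability in the range allowed for $a$ by (3). This probability is less than 1. Every nonzero shift $j$ admits at least $K/3$ disjoint pairs $\{i,i+j\}$ of residues. So (3) and (4) hold with probability tending to 1 as $K\to\infty$.

For $p=(p_0,\dots,p_J)$ over $\Sigma$, extended by zeros, write $(b*p)_j=\sum_tb_tp_{j-t}$.

**Lemma 4.1** *For every $0<\eta\le1/2$ there are a sequence $p$ with $p_0=p_J=1$, and a noise machine of deviation at most $\eta$ and memory length $O(\log(1/\eta))$, such that*
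$$g(b*p)=0$$
*for every nonzero, finitely supported $b$ whose support lies in a translate of $A$.*

**Theorem 4.1** *Let $m\ge2$, $0<\nu<1-1/m$, $0<R<\log\frac1{1-\nu}$ and $0<\eta\le1/2$. There is a noise machine of deviation at most $\eta$ and memory length $O(\log(1/\eta))$ with the following property. For infinitely many $T$, there is a family of PFSA with $T^{O(1)}$ states and memory length $O(\log T)$ such that:*

1. *The noisy output of every member is a sequence of independent uniform symbols.*
2. *For every learner, whatever the number and length of its sample strings, there is a member for which it finds an $R$-good hypothesis with probability at most $2T\,2^{-\sqrt T}$.*
3. *If the hypothesis must be a PFA with at most $2^{\sqrt T}$ states, the same bound holds for the weaker goal $\liminf_t D_t[M\|H]/t<R$.*

*The implied constants depend only on $m$, $\nu$ and $R$.*

**Corollary 4.1** *For any $\eta>0$, consider the noise machines whose error probability lies in $[\nu-\eta,\nu]$ in every state. If $\epsilon>\log\frac1{1-\nu}$, then $\epsilon$-good hypotheses can be learned under all of them, without knowing the noise. If $\epsilon<\log\frac1{1-\nu}$, then under one of them this is impossible, even with exact knowledge of the noise and unlimited data.*

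PROOF OF COROLLARY 4.1. The first claim is Theorem 3.1. For the second, apply Theorem 4.1 at a rate slightly below $\nu$, with a sufficiently small deviation. ∎

PROOF OF THEOREM 4.1. Take $p$ and the noise from Lemma 4.1, and let $T$ be a large multiple of $K$.

*The targets.* A *key* $y$ assigns a symbol $y_j$ to each of the $aT$ residues $j$ modulo $T$ that lie in $A$. The source $M_y$ chooses a uniform phase $\varphi\in\mathbb Z_T$ and uniform symbols $X_1,\dots,X_J$. For $t\ge1$ it determines $X_{t+J}$ from
$$\sum_{i=0}^Jp_iX_{t+i}=U_t,\qquad U_t=\begin{cases}y_{t+\varphi}&\text{if }t+\varphi\in A,\\ \text{a fresh uniform symbol}&\text{otherwise.}\end{cases}$$
Since $p_0=1$, each value of $U_t$ updates the last $J$ symbols bijectively. The pair consisting of the current phase and the last $J$ symbols is therefore a Markov chain that stays uniform. So $X$ is stationary.

*The noisy output.* Every linear form $\sum\xi_jX_j$ can be written uniquely as a linear form in $X_1,\dots,X_J$ plus $\sum b_tU_t$. Given $\varphi$, the expectation of $\chi_\xi(X)$ vanishes unless the first form is zero and $b$ is supported in $A-\varphi$. In that case $\xi=b*p$. By (1) and Lemma 4.1, all nontrivial Fourier coefficients of $X+Z$ vanish. This proves part 1 for every key.

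*Finite memory.* Let $I=2K\lceil3\log T\rceil$. Call a key *synchronizing* if for all $\varphi\ne\varphi'$ there is an $i\in[1,I]$ such that $\varphi+i,\varphi'+i\in A$ and $y_{\varphi+i}\ne y_{\varphi'+i}$.

Fix $\varphi\ne\varphi'$. By (4), at least $I/K$ indices $i$ put both positions in $A$. The corresponding pairs form a loopless multigraph on $\mathbb Z_T$ of maximum degree two. A spanning forest contains at least half of them. So a random key agrees on all these pairs with probability at most $m^{-I/(2K)}\le T^{-3}$. By the union bound, at least half of the keys are synchronizing.

For a synchronizing key, the last $J+I$ symbols of $X$ determine $I$ consecutive values of $U$, and hence the current phase. Thus $M_y$ is a PFSA of memory length $J+I$ with $m^{J+I}=T^{O(1)}$ states. These sources form our family.

*No hypothesis fits many keys.* Let $L=T+J$. Under $M_y$, the entropy $\mathrm{Ent}_y$ of $X_1\cdots X_L$ is at most $(L-aT)\log m+\log T$. Averaged over all keys, this string is uniform.

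Let $Q:\Sigma^L\to[0,1]$ have total mass at most $2^{\sqrt T}$. The set where $Q\ge m^{-L}2^{2\sqrt T}$ has uniform measure at most $2^{-\sqrt T}$. By Markov's inequality, it has $M_y$-probability at most $1/T$ for all but a fraction $T2^{-\sqrt T}$ of the keys. For those keys and large $T$,
$$\begin{aligned}\mathbb E_y[-\log Q(X_1\cdots X_L)]-\mathrm{Ent}_y&\ge\Big(1-\frac1T\Big)\big(L\log m-2\sqrt T\big)-(L-aT)\log m-\log T\\&=aT\log m-O(\sqrt T)>RL.\end{aligned}\tag{5}$$
Take $Q=\mu_H$. It follows that any one hypothesis is $R$-good for at most a fraction $2T2^{-\sqrt T}$ of the synchronizing keys. The learner's input has the same law for every key, so averaging proves part 2.

For part 3, let $Q(x)$ be the maximum, over the states of $H$, of the probability of emitting $x$ from that state. Its total mass is at most $2^{\sqrt T}$. For blocks $x^i$ of length $L$ we have $\mu_H(x^1\cdots x^j)\le\prod_iQ(x^i)$. Stationarity, subadditivity of entropy and (5) give $D_{jL}[M_y\|H]>RjL$ for all $j$. Since $D_t$ is nondecreasing in $t$, the same averaging proves part 3. ∎

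### 4.2 Choosing the parity checks

It remains to prove Lemma 4.1. We will place a correction on every window, and arrange that a pattern $b*p$ is cancelled by one particular window, located by the first nonzero entry of $b$. All windows overlapping that one will contribute zero. This requires the patterns visible in a window to be well separated, which we ensure by choosing $p$ at random.

Put $\beta(r)=r+(1-r)/m$, so that $\beta(\rho)=1-\nu$ and $\beta(0)=1/m$. By (3) we can fix $\rho_1\in(\rho,1)$, $\rho_0\in(0,1)$ and an integer $B\ge2$ such that
$$\lambda=\max\big\{m^a\beta(\rho_1)^\sigma,\ m^{1-1/K}\beta(\rho_0)^\sigma\big\}<1,\qquad\text{where }\sigma=\Big(\frac{B-1}{B+1}\Big)^2.\tag{6}$$
Fix an integer $\Delta\ge1$ with $2K(\rho/\rho_1)^\Delta\le1/2$. Write $|F_i|=m^{\omega_i}$ and $\omega=\min_i\omega_i$. For a prime power alphabet one may take a single field, and then $\omega=1$.

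Let $q\ge B$, let $d\ge2q$ be a multiple of $q$, and set
$$k=Bd,\qquad J=k+d+1.$$
In the window $[1,k]$, call the positions $1,\dots,q$ and $q+1,2q+1,\dots,k-q+1$ *fixed*. The other positions are *free*. They form *groups* of $q-1$ consecutive positions, ending at $2q,3q,\dots,k$.

For $e\in\{k-q,k\}$, let $E_e$ be the set of free positions up to $e$. For $v\in\Sigma^{E_e}$ define
$$\psi_r(v)=\begin{cases}r^{|v|}&\text{if $v$ vanishes on the last group of }E_e,\\0&\text{otherwise.}\end{cases}$$
For $C\subset\mathbb Z$ let
$$\Phi(C,r,e)=\sum_{b\ne0,\ \operatorname{supp}b\subseteq C\cap[-d,e]}\psi_r\big((b*p)|_{E_e}\big).$$
Call $b$ *admissible* if it is supported in $A'\cap[-d,k]$ for some translate $A'$ of $A$. Call an admissible $b$ *active* if its first nonzero entry is at position $k-d+1$. Finally, let
$$\Psi=\sum_{b\text{ active}}\rho^{\left|(b*p)|_{[1,k]}\right|}.$$

**Lemma 4.2** *If $q$ is sufficiently large, then for every $d$ as above there is a $p$ with $p_0=p_J=1$ such that, for all translates $A',A''$ and both values of $e$,*
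$$\Phi(A',\rho_1,k-q)\le1,\tag{7}$$
$$\Phi(A'\cup A'',\rho_0,e)\le\rho_0^\Delta,\tag{8}$$
$$\Psi=O(\lambda^{\omega d}).\tag{9}$$

The proof is in the Appendix. Since $\psi_{\rho_0}(0)=1>\rho_0^\Delta$, inequality (8) has the following consequence:
$$\text{if $b,b'$ are admissible and $b*p=b'*p$ on $E_e$, then $b=b'$ on $[-d,e]$.}\tag{10}$$

### 4.3 Constructing the noise

Removing small Fourier coefficients exactly by a small change of the distribution is familiar from Alon, Goldreich and Mansour [1]. Here the change must also be small relative to $w$ at every point, and it must satisfy Lemma 2.1. For property 1 of that lemma we use a synchronizing prefix in the manner of Gilbert [5].

PROOF OF LEMMA 4.1. Let $w_{\min}=\nu/(m-1)$. Fix $q$ so large that Lemma 4.2 applies and
$$w_{\min}^{-B/q}\lambda^\omega<1.\tag{11}$$
We choose $d$ below. Take $p$ from Lemma 4.2, and abbreviate $E=E_{k-q}$ and $E^+=E_k$.

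Let $\pi$ be the following product distribution on $\Sigma^k$:

- positions $1,\dots,q$ carry the symbol $1$;
- the other fixed positions carry $0$;
- the last two groups are uniform;
- the remaining free positions have law $w$.

*Step 1: a well conditioned linear system.* For each translate $A'$, consider the additive group
$$V(A')=\{(b*p)|_E:\ \operatorname{supp}b\subseteq A'\cap[-d,k-q]\}.$$
Let $V$ be the union of these groups, of which there are at most $K$. Entries of $b$ after $k-q$ do not affect $E$, so $V$ contains $(b*p)|_E$ for every admissible $b$. Let
$$\mathcal S=\{v\in\Sigma^{E^+}:v|_E\in V\},\qquad\mathbf G(v,v')=\mathbb E_\pi\,\chi_{v-v'}\quad(v,v'\in\mathcal S).$$
The entry $\mathbf G(v,v')$ is zero unless $v$ and $v'$ agree on the last group, in which case it is $\psi_\rho((v-v')|_E)$. So $\mathbf G$ is real and symmetric, with unit diagonal. With $u=v|_E$, the off-diagonal entries of row $v$ sum to
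$$\sum_{u'\in V\setminus\{u\}}\psi_\rho(u-u').$$
By (8), every nonzero term has $|u-u'|\ge\Delta$. Each term is therefore at most $(\rho/\rho_1)^\Delta\psi_{\rho_1}(u-u')$.

The function $\psi_{\rho_1}$ is the Fourier transform of the law of a random vector $Y\in\Sigma^E$ with independent coordinates. On the last group of $E$ they are uniform, and elsewhere they are $0$ with probability $\rho_1$ and uniform otherwise. Writing $V(A')^\perp$ for the annihilator, we get
$$\sum_{u'\in V(A')}\psi_{\rho_1}(u-u')=|V(A')|\;\mathbb E\big[\chi_u(Y)\mathbf 1\{Y\in V(A')^\perp\}\big]\le\sum_{u'\in V(A')}\psi_{\rho_1}(u')\le2,$$
where the last step is (7). The off-diagonal row sums are thus at most $2K(\rho/\rho_1)^\Delta\le1/2$. Hence $\mathbf G$ is invertible, and $\|\mathbf G^{-1}f\|_1\le2\|f\|_1$ for all $f$.

*Step 2: the correction.* For active $b$ set
$$f\big((b*p)|_{E^+}\big)=-\rho^{\left|(b*p)|_{[1,k]}\right|},$$
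and let $f$ vanish on the rest of $\mathcal S$. By (10), $f$ is well defined and $\|f\|_1=\Psi$. Put $c=\mathbf G^{-1}f$ and
$$h(z)=\frac{\pi(z)}{w(z_1)\cdots w(z_k)}\sum_{v\in\mathcal S}c(v)\chi_{-v}(z).$$
Both $f$ and $\mathbf G$ are real and invariant under negation of their arguments. So $c$ is real and even, and $h$ is real. By construction,
$$\mathbb E_w[h\chi_\xi]=\chi(\xi_1+\dots+\xi_q)\,f(\xi|_{E^+})\qquad\text{for all }\xi\in\Sigma^k\text{ with }\xi|_E\in V.\tag{12}$$
The distribution $\pi$ differs from $w$ in at most $k/q+3q$ positions. Hence
$$|h|\le2\Psi\,w_{\min}^{-(k/q+3q)}=O\big((w_{\min}^{-B/q}\lambda^\omega)^d\big).$$
By (11), some $d=O(\log(1/\eta))$ gives $|h|\le\eta/10$.

*Step 3: active and inactive patterns.* Let $b$ be admissible and $\xi=(b*p)|_{[1,k]}$. If $b$ is active, then $\xi_1=\dots=\xi_q=0$, and (12) gives
$$\mathbb E_w[(1+h)\chi_\xi]=0.\tag{13}$$
If $b$ is not active, we claim that
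$$\mathbb E_w[h\chi_\xi\mid\text{the symbols in the margins}]=0.\tag{14}$$
To see this, let $\xi'$ agree with $\xi$ on the interior, which contains $E$. If $f(\xi'|_{E^+})\ne0$, then some active $b'$ has $b'*p=b*p$ on $E$. By (10), $b=b'$ on $[-d,k-q]$. This interval contains $k-d+1$, so $b$ would be active. Thus $\mathbb E_w[h\chi_{\xi'}]=0$ for all such $\xi'$, and Fourier inversion on the margins gives (14).

The case $b=0$ of (14) is property 2 of Lemma 2.1. For property 1, let $1\le t\le k-q$. If $h_t(z)\ne0$, then $z$ equals $1$ on $[t+1,t+q]$. This interval contains one of the positions $q+1,2q+1,\dots,k-q+1$, so $h_0(z)=0$. Lemma 2.1 now yields a noise machine of memory length $k-1$ and deviation at most $\eta$.

*Step 4: cancellation.* Let $b\ne0$ be finitely supported in a translate of $A$, and let $\xi=b*p$. By stationarity we may assume that the first nonzero entry of $b$ is at $k-d+1$.

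Let $|t|<k$. Shift $b$ to the left by $t$ and discard the entries after position $k$. The result is admissible, since $k-d+1-t>-d$. It generates the pattern of $\xi$ on window $t$, and it is active exactly when $t=0$.

Expand (2), and consider a contributing set $S$ that contains some $t$ with $0<|t|<k$. No other window of $S$ meets the interior of window $t$. Condition on all symbols outside that interior. By (14), the term of $S$ is zero.

Only window $0$ and windows disjoint from it remain. The sum of the remaining terms therefore has the factor $\mathbb E_w[(1+h)\chi_{\xi|_{[1,k]}}]$, which is zero by (13). ∎

REMARK. Theorem 4.1 is a worst case statement, and its noise is specially tuned. Its targets are periodic and have some next symbol probabilities equal to zero, as the definitions of [2] allow. □

## 5 How much dependence can be tolerated?

In Theorem 4.1 the memory of the noise grows as its deviation shrinks. We now show that this is necessary, and find the exact exponential rate. Throughout this section $m=2$ and $\nu<1/2$ is fixed, so
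$$\rho=1-2\nu,\qquad1+\theta=\frac{1-\nu}{1-2\nu}.$$

### 5.1 Deviations that are harmless

**Lemma 5.1** *Let a binary noise machine have memory length $k\ge1$, $n_Z$ states and deviation at most $\eta$. Suppose that*
$$\zeta=\eta\cdot\min\big\{\rho^{-(k+1)},\ 2n_Z(1+\theta)^{k+1}\big\}\le\frac1{8k}.\tag{15}$$
*Then $g(\xi)\ge\rho^{|\xi|}(1-4\zeta)^L$ for all $L$ and all $\xi\in\{0,1\}^L$.*

**Theorem 5.1** *Suppose that the noise machine is known and satisfies (15). Then for all $\epsilon,\delta>0$, an $\epsilon$-good hypothesis can be found with probability at least $1-\delta$ from*
$$\Big(\frac{1+\theta}{1-4\zeta}\Big)^{2(\ell+1)}\operatorname{poly}\big(n,\ell,1/\epsilon,\log(1/\delta)\big)$$
*noisy strings of length $\ell+1$.*

PROOF OF THEOREM 5.1. We use the following result of [2, Sections 3.4 and 3.5]. There is an $\epsilon_0=1/\operatorname{poly}(n,\ell,1/\epsilon)$ such that the algorithm of [9] outputs an $\epsilon$-good hypothesis whenever it is given $\mu_M(x)$ to within $\epsilon_0$ for all $x$ of length at most $\ell+1$.

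Let $x$ have length $L\le\ell+1$, and let $Y$ be a noisy string. By (1),
$$2^{-L}\sum_{\xi\in\{0,1\}^L}\frac{\chi_\xi(x)\chi_\xi(Y)}{g(\xi)}$$
has expectation $\mu_M(x)$. Since $(1+1/\rho)/2=1+\theta$, Lemma 5.1 bounds its absolute value by $((1+\theta)/(1-4\zeta))^L$. Apply Hoeffding's inequality and a union bound over $x$. ∎

PROOF OF LEMMA 5.1. We use the ratio induction familiar from the Lovász local lemma and the lattice gas; see [10].

It suffices to prove the bound for each starting state. Fix symbols $z_t$, $t\le0$, ending in its label. Put $a_t=\gamma(s,z_t)/w(z_t)-1$, where $s$ is the label that is a suffix of $z_{t-k}\cdots z_{t-1}$. Then $|a_t|\le\eta$. Let $G_t=1$ for $t\le0$, and for $t\ge1$ let
$$G_t=\rho^{-\left|\xi|_{[1,t]}\right|}\,\mathbb E_w\Big[\chi_{\xi|_{[1,t]}}\prod_{i=1}^t(1+a_i)\Big].$$
The coefficient to be bounded is $\rho^{|\xi|}G_L$. We show by induction that $G_t\ge(1-4\zeta)G_{t-1}>0$.

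Expand the product over subsets of $[1,t]$. The subsets omitting $t$ contribute $G_{t-1}$. In any other subset, list the elements downward from $t$ until the first gap larger than $k$, obtaining $t=t_1>\dots>t_j$. Let $I=[\max(1,t_j-k),t]$. The remaining elements involve only symbols before $I$, so
$$G_t=G_{t-1}+\sum_{t_1,\dots,t_j}b(t_1,\dots,t_j)\,G_{t_j-k-1},\qquad b(t_1,\dots,t_j)=\rho^{-\left|\xi|_I\right|}\,\mathbb E_w\Big[\chi_{\xi|_I}\prod_{i=1}^ja_{t_i}\Big].$$
Since $|I|\le j(k+1)$, we have $|b|\le(\eta\rho^{-(k+1)})^j$.

For a second bound, write each $a_{t_i}$ as a sum of $2n_Z$ terms. Each term is a coefficient of size at most $\eta$ times the indicator of one string on at most $k+1$ positions. A nonzero product of $j$ such indicators prescribes the symbols on a set $I'\subseteq I$ with $|I'|\le j(k+1)$. Each position of $I'$ contributes at most $(1-\nu)/\rho=1+\theta$ in absolute value to the normalized expectation, and every other position contributes 1. So $|b|\le(2n_Z\eta(1+\theta)^{k+1})^j$. Together the two bounds give $|b|\le\zeta^j$.

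There are at most $k^{j-1}$ lists of length $j$. By the induction hypothesis and (15),
$$0<G_{t_j-k-1}\le(1-4\zeta)^{-jk}G_{t-1}\le2^jG_{t-1}.$$
Therefore
$$|G_t-G_{t-1}|\le G_{t-1}\sum_{j\ge1}k^{j-1}(2\zeta)^j\le4\zeta\,G_{t-1}.\qquad∎$$

### 5.2 Deviations that prevent learning

Neither exponential rate in (15) can be improved.

**Theorem 5.2** *For all sufficiently large $k$, there are binary noise machines of memory length $k$ with*

- *(a) $4k-4$ states and deviation $O((1+\theta)^{-k})$, and*
- *(b) $2^k$ states and deviation at most $\rho^k2^{O(\sqrt k)}$,*

*each with the following property. Two PFSA of memory length $O(k)$ have the same noisy output law on infinite strings, and no hypothesis is $\frac1{20k+6}$-good for both.*

PROOF. We apply Lemma 2.1 with windows of length $k+1$ and empty margins ($q=1$). Let $h$ be the density, relative to $w^{\otimes(k+1)}$, of the signed measure
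$$c\cdot\delta_x\otimes(\delta_{01}-\delta_{10})\otimes\kappa.$$
Here $\delta$ denotes a point mass, $x$ is a prefix of length $i$, and $\kappa$ is a signed measure on the last $j-1$ positions, where $j=k-i$.

In case (a), take $x=1$ and $\kappa=\delta_{0^{k-2}}$. The support consists of the two words $110^{k-1}$ and $1010^{k-2}$.

In case (b), take $x=1^r0$ with $r=\lceil\sqrt k\rceil$, and let $\kappa$ be a product measure. Its factor is $\delta_0$ at its first position, at every $r$-th position after that, and at its last position. Its other factors are $(-1)^zw(z)$.

In both cases no nonempty proper suffix of a word in the support is a prefix of such a word. In (a), every proper suffix that begins with $1$ begins with $100$. In (b), the words end in $0$ and contain $1^r$ only at the start. Also $\mathbb E_wh=0$. So both properties of Lemma 2.1 hold.

*One coefficient vanishes.* Let $\xi^*$ be a run of $j$ ones, with zeros elsewhere. Because of the factor $\delta_{01}-\delta_{10}$, a window contributes to (2) only if $\xi^*$ differs at the two positions of that factor. There are two such windows, and they overlap, so they never contribute together.

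The first window contains the whole run and contributes $-2c$. The second contains only the last $i+1$ ones, and its contribution has absolute value at most $2|c|\rho^{j-i-1}$. Thus the right side of (2) is
$$\rho^j-2c(1+e),\qquad|e|\le\rho^{j-i-1}\le\tfrac12,$$
where $e$ does not depend on $c$. Choose $c=\rho^j/(2+2e)\le\rho^j$, so that $g(\xi^*)=0$.

In case (a),
$$|h|\le\frac{\rho^{k-1}}{\nu^2(1-\nu)^{k-1}}=O\big((1+\theta)^{-k}\big).$$
In case (b), $|h|\le\rho^j\nu^{-O(\sqrt k)}=\rho^k2^{O(\sqrt k)}$. For large $k$, Lemma 2.1 applies and gives the stated deviations.

*The states in case (a).* By formula (16) of the Appendix, the next symbol law depends only on which proper prefixes of the two support words are suffixes of the past. The last $1$ of any such nonempty prefix is among its first three symbols. So the labels
$$\{z z'10^t:\ 0\le t\le k-3\}\ \cup\ \{zz'0^{k-2}\},\qquad z,z'\in\{0,1\},$$
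determine the next symbol law. They form a complete suffix-free set of size $4k-4$ that is closed under transitions.

*The two targets.* Let $u=4k+j+1$. For $b\in\{0,1\}$, the source $M_b$ concatenates independent words $01^u0y$ and starts at a uniform phase. The string $y$ has length $u-1$ and is uniform subject to its middle $j$ bits having parity $b$. The period is $P=2u+1\le10k+3$.

A run of $u$ ones occurs only at the displayed place. So any $2P$ consecutive symbols determine the phase and $b$. It follows that both sources are PFSA of memory length $2P$, and that their laws on $\{0,1\}^{2P}$ have disjoint supports. A hypothesis gives mass at most $1/2$ to one of these supports, and then $D_{2P}\ge1$ for that source.

Given the phase, $\mathbb E\chi_\xi(X)$ can depend on $b$ only if $\xi$, extended by zeros, contains $0^{2k}1^j0^{2k}$. For such a $\xi$, the windows meeting this run of ones are disjoint from the windows meeting the rest of the support. Hence (2) has the factor $g(\xi^*)=0$. By (1), the two noisy laws coincide. ∎

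## 6 Conclusion

For stationary targets and a known, independent, additive noise machine, we obtained the following.

- If the error probabilities may vary in $[\nu-\eta,\nu]$ and the noise may have any finite order, the optimal worst case error is $\log\frac1{1-\nu}$ bits per symbol. This holds for every alphabet size $m$, every $0<\nu<1-1/m$ and every $\eta>0$.
- For binary noise of memory length $k$, the largest deviation that guarantees learning to any accuracy is $(1-2\nu)^{k+o(k)}$.
- If the number of noise states is also bounded by a polynomial in $k$ that is at least $4k-4$, this deviation is $(1+\theta)^{-k}$ up to a polynomial factor.

Several questions remain.

- What is the error floor near a general, nonsymmetric noise matrix?
- How does the floor depend on $c$ when the deviation is $2^{-ck}$?
- Does the full floor persist if all next symbol probabilities of the target must be positive?

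## Appendix — proof of technical lemmas

PROOF OF LEMMA 2.1. For a function $F$ of finitely many symbols, define
$$\mathbb EF(Z)=\mathbb E_w\Big[F\prod_{t\in W}(1+h_t)\Big],$$
where $W$ is finite and contains all windows meeting those symbols. Expand the product. By property 1, the interior of a window in a contributing subset meets no other window of that subset. If it also avoids the symbols of $F$, the term vanishes by property 2. So the value does not depend on $W$. The functional is positive and shift invariant, and it maps $1$ to $1$. Hence it defines a stationary process satisfying (2).

For $t\ge k-1$, no window extends beyond both ends of $[1,t]$. Therefore
$$\mathbb P\{Z_1\cdots Z_t=z_1\cdots z_t\}=\Omega^-(z_1\cdots z_{k-1})\,\Omega^+(z_{t-k+2}\cdots z_t)\prod_{i=1}^tw(z_i)\prod_{j=0}^{t-k}(1+h_j(z)).$$
Here $\Omega^-$ and $\Omega^+$ are the conditional $w$-expectations of $\prod(1+h_j)$, taken over the windows crossing the left and the right end, respectively. Dividing two consecutive probabilities shows that $Z$ is a Markov chain of order $k-1$, with
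$$\gamma(z_1\cdots z_{k-1},z_k)=w(z_k)\,\big(1+h(z_1\cdots z_k)\big)\,\frac{\Omega^+(z_2\cdots z_k)}{\Omega^+(z_1\cdots z_{k-1})}.\tag{16}$$
Since $q\le k/2$, at most two of the windows crossing an end have $h_j\ne0$ at the same time. So $(1-\alpha)^2\le\Omega^+\le(1+\alpha)^2$. For $\alpha\le1/20$ this gives
$$1-6\alpha\le\frac{(1-\alpha)^3}{(1+\alpha)^2}\le\frac{\gamma}{w}\le\frac{(1+\alpha)^3}{(1-\alpha)^2}\le1+6\alpha.\qquad∎$$

PROOF OF LEMMA 4.2. We use the random convolutional coding argument that goes back to Elias [4]. Choose $p_1,\dots,p_{J-1}$ independently and uniformly.

*One pattern.* Let $b$ be supported in $[-d,k]$, and let $\xi=b*p$. For each field $F_i$ in which $b$ has a nonzero component, let $j_i$ be the first position where that component is nonzero. The $F_i$-component of $\xi$ is zero before $j_i$ and equals that of $b$ at $j_i$.

At position $j_i+t\le k$, with $t\ge1$, this component is a nonzero multiple of the $F_i$-component of $p_t$, plus a function of the $F_i$-components of $p_0,\dots,p_{t-1}$. Here $t\le k+d=J-1$. Its entries on $(j_i,k]$ are therefore independent and uniform. Different fields use independent randomness, so the symbols $\xi_t$, $t\le k$, are independent.

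With $\Omega_t=\sum_{i:j_i<t}\omega_i\in[0,1]$, we have $\mathbb P\{\xi_t=0\}\le m^{-\Omega_t}$. Concavity of $y\mapsto y^{\Omega_t}$ gives
$$\mathbb E\,r^{\mathbf 1\{\xi_t\ne0\}}\le r+(1-r)m^{-\Omega_t}\le\beta(r)^{\Omega_t}.$$
Hence, for every $E\subseteq[1,k]$,
$$\mathbb E\,r^{\left|\xi|_E\right|}\le\prod_i\beta(r)^{\omega_i|E\cap(j_i,k]|},\tag{17}$$
where the product is over the nonzero components of $b$.

*Counting free positions.* We claim that
$$|E_e\cap(j,e]|\ge\sigma(e-j)\qquad\text{for }-d\le j\le e.\tag{18}$$
If $j\ge q$, the interval $(j,e]$ contains $\lfloor(e-j)/q\rfloor$ fixed positions, and $1-1/q\ge\frac{B-1}{B+1}\ge\sigma$. If $j<q$, it contains $(e-q)(1-1/q)$ free positions, and
$$\frac{e-q}{e-j}\ge\frac{k-2q}{k+d}\ge\frac{B-1}{B+1}.$$
This proves (18).

*The sums $\Phi$.* Let $C$ have period $K$ and density $a'$. A term of $\Phi(C,r,e)$ vanishes if some $j_i$ lies in the last group of $E_e$. So we may assume that $t_i=e-j_i\ge q-1$ for every nonzero component. Given $t_i$, that component can be chosen in at most $m^{\omega_i(a't_i+K)}$ ways.

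In (7) the density is $a$. In (8) it is at most $1-1/K$, by (4). In both cases (6), (17) and (18) give
$$\mathbb E\,\Phi\le\prod_i\Big(1+m^K\sum_{t\ge q-1}\lambda^{\omega_it}\Big)-1.$$
This tends to zero as $q\to\infty$, uniformly in $d$. There are at most $K+2K^2$ sums in (7) and (8). For large $q$, Markov's inequality shows that all of them are at most $\rho_0^\Delta$ with probability at least $3/4$.

*The sum $\Psi$.* For an active $b$, some component has $k-j_i=d-1$. Apply (17) with $E=[1,k]$, and use $m^a\beta(\rho)\le\lambda$. Summing over the translates of $A$ and over the choice of that component gives
$$\mathbb E\,\Psi\le K\sum_im^K\lambda^{\omega_i(d-1)}\prod_{i'\ne i}\Big(1+\frac{m^K}{1-\lambda^{\omega_{i'}}}\Big)=O(\lambda^{\omega d}).$$
With probability at least $1/2$, $\Psi$ is at most twice this bound. So some $p$ satisfies (7), (8) and (9). ∎
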